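# A Short Proof of Asymptotic Efficiency for Causal Explainability

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal explainability measures the share of an outcome's variance that is due to a set of factors or to their interaction. For independent factors, Zhang and Gao constructed a cross-fitted one-step estimator and proved that it is asymptotically linear with the efficient influence function. We give a short, self-contained proof of their theorem. The fitted efficient score is the baseline score minus a control variate whose fitted one-factor margins all vanish. The bias is therefore quadratic in the nuisance error, and the numerator and denominator of the estimand need no separate expansions. The same calculation, with truth and fit exchanged, shows that the influence function is efficient.

## 1 INTRODUCTION

*"Simplify, simplify." — Henry David Thoreau.* When several randomized factors act on an outcome, it is natural to ask how much of its variability each one produces. Causal ANOVA (Gao and Zhao 2025) answers this with variances of counterfactual contrasts. Zhang and Gao (2025), henceforth ZG, showed how independence of the factors can be used to estimate these quantities efficiently. Their main theorem (ZG, Proposition 4) gives the asymptotic linearity and normality of a cross-fitted one-step estimator.

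The only proof we know of is the original one. It splits the estimand into a full regression square, a reduced regression square and a variance. For each piece it proves consistency of a fitted score and computes a remainder. It then compares the estimator with a ratio of corrected pieces and applies the delta method. Efficiency of the influence function is a separate argument, using a cited differentiability lemma, a chain rule and two projections.

We keep the estimand in one piece. Up to a scalar, the fitted efficient influence function is $\hat h-\hat u$, where $\hat h$ is the score that ignores independence. The mean of $\hat h$ is found by completing a square. The mean of $\hat u$ is of second order because its fitted margins vanish, whatever its detailed form.

**Contributions.**

- We prove ZG's theorem for the same estimator, under conditions implied by theirs, together with variance consistency and coverage (Theorem 1 and Corollary 1). One bias identity replaces the three remainder calculations, the ratio comparison and the delta method. One operator inequality and the product rule replace the three score-consistency arguments.
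- The same identity gives the efficient influence function (Proposition 1) and the limit law of the baseline estimator (Proposition 2). No result from semi-parametric or empirical-process theory is used as an input.

**Organization.** Section 2 defines the estimand and reviews earlier work. Section 3 describes the estimators and the control variate. Section 4 states the limit theorems, and Section 5 discusses the argument. The appendix contains the proofs.

**Notation.** An observation $(Y,W)$, with $W=(W_1,\dots,W_K)$, has law $\mathbb P$. For $S\subseteq[K]=\{1,\dots,K\}$, put $-S=[K]\setminus S$ and
$$
\mu=\mathbb E[Y\mid W],\quad \upsilon=\mathbb E[Y^2\mid W],\quad g_S=\mathbb E[Y\mid W_{-S}],\quad a=\mathbb EY,\quad V=\operatorname{Var}(Y).
$$
We always assume $0<V<\infty$. The norm $\|\cdot\|$ is that of $L_2(\mathbb P)$. Norms and means of fitted functions are taken with the fit held fixed.

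We write $P_k$ both for the law of $W_k$ and for the operator that integrates the $k$th argument of a function against this law. Set $P_S=\prod_{k\in S}P_k$, with $P_\emptyset$ the identity. Thus $P_{-k}$ integrates out every coordinate except the $k$th. For fitted probability laws $Q_k$, define $Q_S$ and $Q_{-k}$ in the same way, and put $Q=Q_{[K]}$.

## 2 PROBLEM FORMULATION

### 2.1 Causal ANOVA

**Assumption 1 (Independence).** The law of $W$ is $P_1\otimes\dots\otimes P_K$.

Let $\mathcal P_{\rm ind}$ be the model that imposes Assumption 1 and leaves the law of $Y$ given $W$ unrestricted. In this model $g_S=P_S\mu$. For fixed real coefficients $c_S$, our estimand is
$$
\xi=\frac1V\sum_{S\subseteq[K]}c_S\,\mathbb E[g_S^2]. \tag{1}
$$

This covers ZG's total and interaction explainabilities. In their causal model the noise is additive and shared across treatment levels, so contrasts of potential outcomes are contrasts of $\mu$. Two evaluations of $\mu$ whose arguments differ by independent resampling of the coordinates in $S$ have expected product $\mathbb E[g_S^2]$. Expanding the squared single and double differences, normalized by $2V$ and $4V$, gives
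$$
\xi(\vee_{k\in S}W_k)=\frac{\mathbb E[g_\emptyset^2-g_S^2]}{V},\qquad
\xi(W_j\wedge W_k)=\frac{\mathbb E[g_\emptyset^2-g_{\{j\}}^2-g_{\{k\}}^2+g_{\{j,k\}}^2]}{V}.
$$
The causal model plays no further role.

### 2.2 Influence function and one-step correction

Like ZG, we differentiate along paths with bounded scores. A *path* is a family $\mathbb P_t\in\mathcal P_{\rm ind}$ through $\mathbb P_0=\mathbb P$ such that $d\mathbb P_t/d\mathbb P=1+ts+o(t)$ in supremum norm, with $s$ bounded. The *tangent space* is the closed linear span of the scores $s$ in $L_2(\mathbb P)$. The *efficient influence function* is the element $\varphi$ of this space satisfying
$$
\frac{d}{dt}\xi(\mathbb P_t)\Big|_{t=0}=\mathbb E[\varphi s]
$$
along every path. A one-step estimator adds the sample mean of a fitted $\varphi$ to a plug-in estimate of $\xi$.

Several ingredients below come from earlier work. Completing the square is the classical treatment of $\mathbb E[g_S^2]$ in the unrestricted model; see Doksum and Samarov (1995), Williamson et al. (2023) and Dette and Han (2026, Section 2.4). Our control variate is a fitted residual of the projection of Hájek (1968). Chang et al. (2026, Corollary 1) give the corresponding population formula for two independent covariates. The cross-fitting step is standard (Schick 1986; Chernozhukov et al. 2018), as is deducing pathwise differentiability from a second-order expansion (Kennedy 2024).

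The expansion of a product measure over subsets, and its Cauchy–Schwarz bound, appear in ZG's proof. Lemma 2 is an operator form of these steps. Our contribution is to reduce the whole fitted ratio to one application of that lemma and to use the same lemma for score consistency and efficiency.

## 3 ESTIMATION

### 3.1 Baseline estimator

Given functions $\hat g_S$ of $W_{-S}$ and numbers $\hat a$, $\hat V$ and $\tilde\xi$, define
$$
\hat h=\sum_S c_S\,(2Y\hat g_S-\hat g_S^2)-\tilde\xi\,(Y-\hat a)^2. \tag{2}
$$
ZG's baseline score is $\hat\varphi_{\rm IF}=\hat h/\hat V$. For this estimator, $\hat a$ and $\hat V$ are the training mean and variance of $Y$. The plug-in value is $\tilde\xi=\hat V^{-1}\sum_Sc_S\int\hat g_S^2\,d\hat{\mathbb P}_W$, where $\hat{\mathbb P}_W$ is a fitted law of $W$.

### 3.2 Estimator leveraging independence

A *fit* consists of functions $\hat\mu,\hat\upsilon$ of $W$ and probability laws $Q_k\ll P_k$. We do not require $\hat\mu$ and $\hat\upsilon$ to be the moments of a conditional law. Measure the error of a fit by
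$$
e=\max_k\Big\|\frac{dQ_k}{dP_k}-1\Big\|,\qquad
\delta=\max\{\|\hat\mu-\mu\|,\ \|\hat\upsilon-\upsilon\|,\ e\}.
$$
We only need fits with $e\le1$, with $\hat\upsilon,\hat\mu^2,\hat g_S^2\in L_2$ and with $\hat V\ne0$, in the notation below. All integrals then exist by Lemma 2(i). The plug-in quantities are
$$
\hat g_S=Q_S\hat\mu,\qquad \hat a=Q\hat\mu,\qquad
\hat b=\hat\upsilon-2\hat a\hat\mu+\hat a^2,\qquad
\hat V=Q\hat b,\qquad
\tilde\xi=\frac1{\hat V}\sum_Sc_S\,Q(\hat g_S^2). \tag{3}
$$
Here $\hat b$ estimates $\mathbb E[(Y-a)^2\mid W]$, and $\hat V=Q\hat\upsilon-\hat a^2$.

ZG's fitted efficient influence function (their equations (10)–(11) and Table 4) is the function $\hat\varphi$ given by
$$
\begin{aligned}
\hat V\hat\varphi={}&\sum_Sc_S\Big\{2(Y-\hat\mu)\hat g_S+2\sum_{k\in S}Q_{-k}(\hat\mu\hat g_S)+\sum_{k\notin S}Q_{-k}(\hat g_S^2)-(K+|S|)\,Q(\hat g_S^2)\Big\}\\
&-\tilde\xi\Big\{(Y-\hat a)^2-\hat b+\sum_kQ_{-k}\hat b-K\hat V\Big\}.
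\end{aligned} \tag{4}
$$
To shorten it, form $\hat h$ from (2) and (3), and replace $Y$ and $Y^2$ in $\hat h$ by $\hat\mu$ and $\hat\upsilon$. This gives the first of the two functions
$$
\hat f=\sum_Sc_S\,(2\hat\mu\hat g_S-\hat g_S^2)-\tilde\xi\,\hat b,\qquad
\hat u=\hat f-\sum_kQ_{-k}\hat f. \tag{5}
$$

**Lemma 1 (Control variate).** *We have $Q\hat f=0$, and*
$$
\hat V\hat\varphi=\hat h-\hat u,\qquad Q_{-k}\hat u=0\quad\text{for every }k. \tag{6}
$$

The proof is in Appendix B.1, after which (4) is never needed again. Write $b,h,f,u,\varphi$ for the functions obtained from the exact fit $(\mu,\upsilon,P_1,\dots,P_K)$.

**Proposition 1 (Efficient influence function).** *Under Assumption 1 and $\mathbb E[Y^4]<\infty$, the efficient influence function of $\xi$ in $\mathcal P_{\rm ind}$ is $\varphi=(h-u)/V$.*

This is ZG's Proposition 2. Their hypothesis $(Y-a)^2-V\in L_2$ is equivalent to $\mathbb E[Y^4]<\infty$. The proof is in Appendix B.2.

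**Algorithm 1 (ZG's cross-fitted estimator).**

1. Split $\{1,\dots,n\}$ into folds $\mathcal I_1,\dots,\mathcal I_L$.
2. For each $l$, compute a fit from the observations outside $\mathcal I_l$. With this fit, set $\hat\xi_i=\tilde\xi+\hat\varphi(Y_i,W_i)$ for $i\in\mathcal I_l$.
3. Return $\hat\xi=n^{-1}\sum_i\hat\xi_i$ and $\hat\sigma^2=n^{-1}\sum_i(\hat\xi_i-\hat\xi)^2$.

Here $(Y_i,W_i)$ denotes the $i$th observation. The baseline version uses the $\tilde\xi$ and $\hat\varphi_{\rm IF}$ of Section 3.1. Undefined values, such as those with $\hat V=0$, may be assigned arbitrarily.

## 4 INFERENCE

### 4.1 Asymptotic distribution of the one-step estimators

We adopt ZG's sampling conventions. The observations are i.i.d., $K$ and $L\ge2$ are fixed, and every fold has size of order $n$. The partition is independent of the data, and any randomness used in a fit is independent of the held-out fold. Each condition below is imposed for every fold.

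**Proposition 2 (Baseline estimator).** *Suppose $|Y|\le C$. For each $S$ with $c_S\neq0$, suppose that $|\hat g_S|\le C$ almost everywhere under both $\mathbb P_W$ and $\hat{\mathbb P}_W$, and that*
$$
\|\hat g_S-g_S\|+\int|d\hat{\mathbb P}_W-d\mathbb P_W|=o_{\mathbb P}(n^{-1/4}).
$$
*Then the baseline estimator satisfies (7) below with $h/V$ in place of $\varphi$.*

**Theorem 1 (Estimator leveraging independence).** *Suppose that Assumption 1 holds and that*

- *(A1) $|Y|\le C$ and $|\hat\mu|\le C$ almost surely, for a constant $C$;*
- *(A2) $Q_k\ll P_k$ for every $k$, and $\delta=o_{\mathbb P}(n^{-1/4})$.*

*Then, with $\sigma^2=\operatorname{Var}(\varphi)$,*
$$
\sqrt n(\hat\xi-\xi)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Y_i,W_i)+o_{\mathbb P}(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2),
\qquad \hat\sigma^2\xrightarrow{\mathbb P}\sigma^2. \tag{7}
$$

The proofs are in Appendices B.3 and B.4. The case $\sigma^2=0$ is allowed.

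**Remark 1.** Proposition 2 is ZG's Proposition 3, and Theorem 1 contains their Proposition 4. For the latter they assume (A1) and the rate $o_{\mathbb P}(n^{-1/4})$ for $\|\hat\mu-\mu\|$, $\|\hat\upsilon-\upsilon\|$ and the marginal density errors $\|\hat p_k-p_k\|_{L_2(P_k)}$. Their condition C4 gives $p_k$ and $\hat p_k$ a common support, on which both are at least $\underline c>0$. Hence $Q_k\ll P_k$ and
$$
\Big\|\frac{dQ_k}{dP_k}-1\Big\|=\Big\|\frac{\hat p_k-p_k}{p_k}\Big\|\le\underline c^{-1}\|\hat p_k-p_k\|_{L_2(P_k)},
$$
so (A2) holds. Their Donsker condition C5 is not needed. They also observe that their remainder bound does not use it.

### 4.2 Non-degenerate null

Slutsky's theorem applied to (7) gives ZG's coverage result.

**Corollary 1.** *In the setting of Theorem 1 or Proposition 2, suppose the limiting variance is positive. Then the interval $\hat\xi\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt n$ contains $\xi$ with probability tending to $1-\alpha$, where $\Phi$ is the standard normal distribution function.*

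## 5 DISCUSSION

The proof is short because the plug-in value $\tilde\xi$ stays inside the score. This makes $\hat f$ exactly centered under the fitted law, so the margins of $\hat u$ vanish exactly. The nonlinearity of the ratio then appears as a single product, $(\tilde\xi-\xi)(\hat V-V)$, in the bias identity (8).

When $\sigma^2=0$, the theorem gives only $\hat\xi-\xi=o_{\mathbb P}(n^{-1/2})$. ZG handle zero total explainability with a randomization test, whose validity does not depend on the theorem. Our constants are exponential in $K$, and it would be useful to know how fast the number of factors may grow with $n$.

# Appendix

## A Additional lemmas

**Lemma 2 (Marginal integration).** *Suppose Assumption 1 holds and $e\le1$. Let $x\in L_2$ be a function of $W$.*

*(i) We have $\|(Q_k-P_k)x\|\le e\|x\|$, and hence $\|Q_kx\|\le2\|x\|$.*

*(ii) If $Q_{-k}x=0$ for every $k$, then $|\mathbb Ex|\le3^Ke^2\|x\|$.*

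*Proof.* Cauchy–Schwarz in the $k$th coordinate gives
$$
|(Q_k-P_k)x|^2=\Big|P_k\Big\{\Big(\frac{dQ_k}{dP_k}-1\Big)x\Big\}\Big|^2\le e^2P_k(x^2).
$$
Taking expectations proves (i), since $P_k$ is a contraction.

Operators acting on different coordinates commute by Fubini's theorem. Therefore
$$
\mathbb Ex=\prod_k\{Q_k+(P_k-Q_k)\}\,x=\sum_{A\subseteq[K]}\Big\{\prod_{k\in A}(P_k-Q_k)\Big\}Q_{-A}x .
$$
Under the hypothesis of (ii), the terms with $|A|\le1$ vanish. By (i), every other term has norm at most $e^22^{K-|A|}\|x\|$. Finally, $\sum_A2^{K-|A|}=3^K$. ∎

**Lemma 3 (Mean of the baseline score).** *For any square-integrable functions $\hat g_S$ of $W_{-S}$ and any numbers $\hat a,\tilde\xi$,*
$$
\mathbb E\hat h=V(\xi-\tilde\xi)-\sum_Sc_S\|\hat g_S-g_S\|^2-\tilde\xi\,(\hat a-a)^2 .
$$

*Proof.* Conditioning on $W_{-S}$ gives $\mathbb E[2Y\hat g_S-\hat g_S^2]=\mathbb E[g_S^2]-\|\hat g_S-g_S\|^2$. Also $\mathbb E(Y-\hat a)^2=V+(\hat a-a)^2$. Substitute into (2) and use (1). ∎

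**Lemma 4 (Stability).** *Under Assumption 1 and (A1), there is $\delta_0\in(0,1]$ such that the following holds whenever $\delta\le\delta_0$. We have $\hat V\ge V/2$, and each of*
$$
\hat g_S,\ \hat a,\ \hat b,\ \hat V,\ 1/\hat V,\ \tilde\xi,\ \hat h,\ \hat f,\ \hat u,\ \hat\varphi
$$
*is within $O(\delta)$ in $L_2$ of its value at the exact fit. The constants, including $\delta_0$, depend only on $C$, $K$, $V$ and $(c_S)$.*

*Proof.* All quantities at the exact fit are bounded, since $|Y|\le C$. Call $\hat x$ *close* if $\|\hat x-x\|=O(\delta)$, where $x$ is its value at the exact fit. The inputs $Y,\hat\mu,\hat\upsilon$ are close, and linear combinations preserve closeness. So do two further operations:

- Applying $Q_k$, by Lemma 2(i) and the identity $Q_k\hat x-P_kx=Q_k(\hat x-x)+(Q_k-P_k)x$.
- Multiplying by a close and uniformly bounded $\hat z$, by the identity $\hat z\hat x-zx=\hat z(\hat x-x)+(\hat z-z)x$.

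Go through the list in order, using (2), (3), (5) and (6). Each entry except $1/\hat V$ is built from the inputs and earlier entries by these operations. Indeed, every product has a factor that is $Y$, some $\hat g_S$, or a close scalar. These factors are uniformly bounded; in particular $|\hat g_S|\le C$, because $\hat g_S$ is an average of $\hat\mu$. For the exception, closeness of $\hat V$ gives $\hat V\ge V/2$ when $\delta$ is small, and then $|1/\hat V-1/V|\le2|\hat V-V|/V^2$. ∎

## B Omitted proofs

### B.1 Proof of Lemma 1

Since $\hat g_S$ does not depend on $W_S$, we have $Q_S(\hat\mu\hat g_S)=\hat g_S^2$. Hence $Q(2\hat\mu\hat g_S-\hat g_S^2)=Q(\hat g_S^2)$ and
$$
Q_{-k}(2\hat\mu\hat g_S-\hat g_S^2)=
\begin{cases}
2Q_{-k}(\hat\mu\hat g_S)-Q(\hat g_S^2),&k\in S,\\
Q_{-k}(\hat g_S^2),&k\notin S.
\end{cases}
$$
The right side of (4) is therefore $\hat h-\hat f+\sum_kQ_{-k}\hat f-KQ\hat f$. By the definition of $\tilde\xi$,
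$$
Q\hat f=\sum_Sc_SQ(\hat g_S^2)-\tilde\xi\hat V=0,
$$
so $\hat V\hat\varphi=\hat h-\hat u$. Finally, $Q_{-k}Q_{-j}$ equals $Q_{-k}$ if $j=k$ and equals $Q$ otherwise. Thus $Q_{-k}\hat u=-(K-1)Q\hat f=0$. ∎

### B.2 Proof of Proposition 1

The fourth moment and Jensen's inequality give $h,f,u\in L_2$. Take a path with density $\rho_t=d\mathbb P_t/d\mathbb P$ and score $s$. Mark quantities computed under $\mathbb P_t$ with a subscript $t$. By Bayes' formula,
$$
g_{S,t}-g_S=\frac{\mathbb E[(\rho_t-1)(Y-g_S)\mid W_{-S}]}{\mathbb E[\rho_t\mid W_{-S}]},\qquad
\frac{dP_k}{dP_{k,t}}-1=\frac1{\mathbb E[\rho_t\mid W_k]}-1 .
$$
Both are $O(t)$ in $L_2(\mathbb P_t)$, because $\rho_t=1+O(t)$ uniformly. The case $S=[K]$ gives $a_t-a=O(t)$.

Now apply Lemmas 1–3 with $\mathbb P_t$ as the truth and $(\mu,\upsilon,P_1,\dots,P_K)$ as the fit. They give
$$
V\,\mathbb E_t\varphi=\mathbb E_th-\mathbb E_tu=V_t(\xi_t-\xi)+O(t^2).
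$$
At $t=0$ this says $\mathbb E\varphi=0$, so $\mathbb E_t\varphi=t\,\mathbb E[\varphi s]+o(t)$. Since $V_t\to V$, we obtain $(\xi_t-\xi)/t\to\mathbb E[\varphi s]$.

It remains to show that $\varphi$ lies in the tangent space. We have $f=\mathbb E[h\mid W]$ and $\mathbb Ef=0$, so
$$
V\varphi=(h-\mathbb E[h\mid W])+\sum_k(\mathbb E[f\mid W_k]-\mathbb Ef).
$$
If $s=x-\mathbb E[x\mid W]$ for a bounded function $x(Y,W)$, then $(1+ts)\,d\mathbb P$ preserves the law of $W$. If $s=x-\mathbb Ex$ for a bounded function $x(W_k)$, it changes only the $k$th factor of that product law. Both families are therefore paths in $\mathcal P_{\rm ind}$. Taking $x$ to be truncations of $h$ and of $\mathbb E[f\mid W_k]$ shows that each summand is an $L_2$ limit of scores. ∎

### B.3 Proof of Theorem 1

Fix a fit with $\delta\le\delta_0$ and put
$$
\Delta=(\tilde\xi+\hat\varphi)-(\xi+\varphi).
$$
Lemmas 1–3 at the exact fit give $\mathbb E\varphi=0$. Lemmas 1 and 3 then give the identity
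$$
\hat V\,\mathbb E\Delta=(\tilde\xi-\xi)(\hat V-V)-\sum_Sc_S\|\hat g_S-g_S\|^2-\tilde\xi\,(\hat a-a)^2-\mathbb E\hat u. \tag{8}
$$
By Lemma 4, the first three terms on the right are $O(\delta^2)$, and $\|\hat u\|=O(1)$. By (6) and Lemma 2(ii), the last term is also $O(\delta^2)$. Using Lemma 4 once more,
$$
|\mathbb E\Delta|=O(\delta^2),\qquad\|\Delta\|=O(\delta). \tag{9}
$$

Write $\Delta_i=\hat\xi_i-\xi-\varphi(Y_i,W_i)$, fix a fold $l$, and set
$$
X_l=\Big(\frac1{\sqrt n}\sum_{i\in\mathcal I_l}\Delta_i\Big)^2+\frac1n\sum_{i\in\mathcal I_l}\Delta_i^2 .
$$
Condition on the partition and on the training data and fitting randomness for this fold. The $\Delta_i$ with $i\in\mathcal I_l$ are then i.i.d. copies of $\Delta$. On $\{\delta\le\delta_0\}$, (9) bounds the conditional mean of $X_l$ by
$$
n(\mathbb E\Delta)^2+2\|\Delta\|^2\le M(n\delta^4+\delta^2)
$$
for a constant $M$. For $\varepsilon>0$, apply Markov's inequality conditionally and average over the fit:
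$$
\mathbb P(X_l>\varepsilon)\le\mathbb P(\delta>\delta_0)+\mathbb E\min\{1,\ M(n\delta^4+\delta^2)/\varepsilon\}.
$$
This tends to zero by (A2) and bounded convergence. Summing over the $L$ folds yields
$$
\frac1{\sqrt n}\sum_{i=1}^n\Delta_i=o_{\mathbb P}(1),\qquad\frac1n\sum_{i=1}^n\Delta_i^2=o_{\mathbb P}(1).
$$

The first relation is the expansion in (7), and the central limit theorem gives the normal limit. For the variance, let $s_n$ be the empirical standard deviation of the $\varphi(Y_i,W_i)$. The triangle inequality gives $|\hat\sigma-s_n|\le(n^{-1}\sum_i\Delta_i^2)^{1/2}=o_{\mathbb P}(1)$, and $s_n\to\sigma$ by the law of large numbers. ∎

### B.4 Proof of Proposition 2

Here let $\delta$ be the largest of $\|\hat g_S-g_S\|$ (over $S$ with $c_S\ne0$), $\int|d\hat{\mathbb P}_W-d\mathbb P_W|$, $|\hat a-a|$ and $|\hat V-V|$. The last two are $O_{\mathbb P}(n^{-1/2})$ by Chebyshev's inequality, so $\delta=o_{\mathbb P}(n^{-1/4})$. Moreover,
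$$
\Big|\int\hat g_S^2\,d\hat{\mathbb P}_W-\mathbb E[g_S^2]\Big|\le(C^2+2C)\,\delta .
$$
For small $\delta$ we therefore have $\hat V\ge V/2$ and $\tilde\xi-\xi=O(\delta)$. The product rule in the proof of Lemma 4 gives $\|\hat h/\hat V-h/V\|=O(\delta)$.

Lemma 3 does not use independence. It gives $\mathbb Eh=0$, and it gives (8) for the baseline score, with the term $\mathbb E\hat u$ absent. Hence (9) holds, and the rest of Appendix B.3 applies unchanged. ∎
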